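\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ms}{\mathcal{M}^{\mathrm{sto}}}
\newcommand{\Mc}{\mathcal{M}^{\mathrm{cpl}}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Qd}{Q^{\otimes d}}
\DeclareMathOperator{\Bal}{Bal}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal Gaussian Differential Privacy for Stochastic Quantization\\ in Split Inference via Balanced Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
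\maketitle

\begin{abstract}
Split inference lets a small device use a remote large language model, but the transmitted token representations must be both short and private. A recent approach quantizes each of their $d$ coordinates to $n$ bits with an independent binomial draw. It is unbiased, and its privacy is known to be approximately Gaussian. In this work, we determine the exact Gaussian differential privacy (GDP) parameter of this quantizer in closed form, and we show that independence is costly. We construct a coupled quantizer in which every coordinate has exactly the same distribution as before, so that bias, variance and communication are unchanged. It is $\mu$-GDP, with no approximation error, for $\mu^2=2d\sC+2\log d+O(1)$, where $\sC\le n\log2$ is the Shannon capacity of the scalar quantizer. We prove that this is optimal among all couplings up to the $O(1)$ term. In high dimension, $\mu$ falls by a factor greater than two, and the factor is unbounded in the low-noise regime. We also find the asymptotically optimal parameter when only the output grid, unbiasedness and the variance are prescribed.
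\end{abstract}

\section{Introduction}
Large language models (LLMs) are usually run by service providers, who see the queries of their users. In split inference, the user computes token representations locally and randomizes them before transmission \citep{mai}. The randomizer must balance privacy, accuracy and message length.

The DEL framework of \citet{gu} uses a stochastic $n$-bit quantizer $\Ms$ for this purpose. It maps each coordinate of $\bm v\in[-c,c]^d$ independently to one of $2^n$ levels in $[-A,A]$. Their main theorem states that $\Ms$ is unbiased, that its variance is $(dA^2-\|\bm v\|_2^2)/(2^n-1)$, and that its trade-off function obeys
\begin{equation}\label{eq:source}
G_{\mu_0}(\alpha+\gamma)-\gamma\le f^{\mathrm{sto}}(\alpha)\le G_{\mu_0}(\alpha-\gamma)+\gamma,
\qquad \mu_0=\frac{2c\sqrt{(2^n-1)d}}{\sqrt{A^2-c^2}},
\end{equation}
where $\gamma>0$ is a Berry--Esseen error of order $d^{-1/2}$. The Gaussian mechanism with the same variance at the vertices of the cube is $\mu_0$-GDP, so the quantizer appears to match the usual benchmark.

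Two questions remain. First, \eqref{eq:source} does not imply GDP with any parameter. It also says little at the budgets $20$ to $60$ used in DEL, where the relevant error probabilities are far below $\gamma$. Second, bias and variance depend only on the distributions of the individual coordinates, whereas privacy depends on their joint distribution. It is not clear that independent draws are a good choice. In this work, we answer both questions.

\medskip\noindent\textbf{Contributions.} Our results are as follows.
\begin{itemize}
\item We give the smallest GDP parameter of $\Ms$ in closed form for all $n$, $d$ and $A>c$ (Theorem~\ref{thm:exact}). This removes $\gamma$ and replaces $\mu_0$ by the correct value.
\item We construct a quantizer with the same coordinate distributions and $\mu^2=2d\sC+2\log d+O(1)$, and we prove a matching lower bound (Theorem~\ref{thm:main}, the main result). For large $d$, its parameter is less than half of that of $\Ms$, and less than half of that of the Gaussian mechanism.
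\item We determine, up to $O(\sqrt{\log d})$, the best $\mu$ of any unbiased quantizer on the same grid with no larger variance (Theorem~\ref{thm:var}). For $n=1$, the coupled quantizer is within $o(1)$ of the best $\mu$ even when arbitrary real outputs are allowed.
\end{itemize}

\section{Related Work}
\subsection{Privacy Analysis of Stochastic Quantization}
The quantizer $\Ms$ is the local part of the Poisson binomial mechanism \citep{pbm}. \citet{jin} derive its scalar trade-off function. They treat vectors either through a lossy conversion from pure DP or through the central limit theorem of \citet{dong}, which also underlies \eqref{eq:source}. The exact privacy region of composed randomized response is due to \citet{kov}, and the best GDP parameter of a given curve can be computed numerically \citep{gomez}. For a single randomized response, the parameter is recorded by \citet[Proposition~5]{cpa}, who also obtain the optimal generic conversion from concentrated DP to GDP. What Theorem~\ref{thm:exact} adds is the identification of the extremal test for any number of responses.

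\subsection{Optimal Local Randomizers}
Under pure local DP, mechanisms with dependent coordinates are known to be superior \citep{djw,bhowmick}. Optimality results are available for the sphere \citep{asi}, for an interval at high privacy \citep{park}, and under communication constraints \citep{cko,isik}. Lower bounds through mutual information appear in \citet{dr}. Under concentrated DP, Gaussian noise is nearly optimal among unbiased mechanisms \citep{nt}. These works neither prescribe the coordinate distributions nor give sharp GDP constants, and we know of no earlier counterpart of Theorem~\ref{thm:main}.

Our proofs borrow several ideas. An output component that ignores the input is the privacy blanket of \citet{balle}. Our coupling extends the sampling design of \citet{sampford}. The nonnegativity of its density is the convexity inequality behind the moment comparisons of \citet{lo} and \citet{klo}. The lower bound uses the change of measure in \citet[Lemma~47]{ppv}.

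\section{Preliminaries and Problem Setup}
\subsection{$f$-Differential Privacy}
Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $t_\pm=\max\{\pm t,0\}$. Throughout, $Z\sim\mathcal N(0,1)$.

The trade-off function $T(P,P')(\alpha)$ is the least type II error of a test of $P$ against $P'$ with type I error at most $\alpha$. Let $P_{\bm v}$ be the output distribution of a mechanism $\M$ on input $\bm v$.

\begin{definition}[GDP \citep{dong}]
Let $g_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$ and $G_\mu=1-g_\mu$. The mechanism $\M$ is $\mu$-GDP if $T(P_{\bm v},P_{\bm v'})\ge G_\mu$ for all neighboring $\bm v,\bm v'$. The smallest such $\mu$ is denoted by $\mu(\M)$.
\end{definition}

Since $g_\mu$ is increasing and concave, $\mu$-GDP is equivalent to
\begin{equation}\label{eq:gdp}
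P_{\bm v}(E)\le g_\mu\big(P_{\bm v'}(E)\big)\quad\text{for all neighbors $\bm v,\bm v'$ and all events $E$}.
\end{equation}
The inequality for $(\bm v,\bm v',E)$ is equivalent to the one for $(\bm v',\bm v,E^c)$. By Blackwell's theorem \citep[see][]{dong}, $\mu$-GDP makes $(P_{\bm v},P_{\bm v'})$ a post-processing of $(\mathcal N(0,1),\mathcal N(\mu,1))$. Hence
\begin{equation}\label{eq:div}
D(P_{\bm v}\|P_{\bm v'})\le\mu^2/2,\qquad \int\sqrt{dP_{\bm v}\,dP_{\bm v'}}\ge e^{-\mu^2/8}.
\end{equation}

\subsection{Threat Model and Problem Formulation}
The server knows the mechanism and sees its output, but not its internal randomness. Any two vectors in $[-c,c]^d$ are neighbors. Fix $A>c>0$ and put
\[
u=2^n-1,\qquad N=ud,\qquad \theta=c/A,\qquad \mathcal Q_n=\{(2k-u)A/u:k=0,\dots,u\}.
\]
For $v\in[-c,c]$, let $W_v$ be the law of $(2K-u)A/u$ with $K\sim\mathrm{Binomial}(u,\frac{A+v}{2A})$. All its probabilities are at least $w=(\frac{1-\theta}2)^u$. The mechanism $\Ms$ samples from $W_{v_1}\otimes\dots\otimes W_{v_d}$.

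We call $\M$ \emph{marginal-preserving} if, for every $\bm v$ and $j$, its $j$th output coordinate has law $W_{v_j}$. Such a mechanism sends $nd$ bits and satisfies
\begin{equation}\label{eq:util}
\E\,\M(\bm v)=\bm v,\qquad \E\|\M(\bm v)-\bm v\|_2^2\le\frac{dA^2-\|\bm v\|_2^2}{u}\qquad\text{for all }\bm v\in[-c,c]^d,
\end{equation}
with equality. We minimize $\mu(\M)$, first over marginal-preserving mechanisms and then under \eqref{eq:util}. Asymptotic statements refer to $d\to\infty$. Implied constants and thresholds on $d$ depend only on $n$ and $\theta$.

The capacity of the scalar quantizer is $\sC=\max_\pi I(V;Y)>0$, where $V\sim\pi$ on $[-c,c]$ and $Y\sim W_V$. By Carath\'eodory's theorem and concavity, there is a finitely supported maximizer $\pi$ that is symmetric about $0$. Fix it, and let $Q=\sum_v\pi(v)W_v$, so that $Q\ge w$. The derivative of the mutual information from $\pi$ towards the point mass at $v$ is $D(W_v\|Q)-\sC$. This gives the standard condition \citep{gallager}
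\begin{equation}\label{eq:kkt}
D_v:=D(W_v\|Q)\le\sC\qquad\text{for all }v\in[-c,c].
\end{equation}
Finally, let
\[
\Psi(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.
\]
Then $\sC\le\max_vD(W_v\|W_0)=u\Psi(\theta)$. Also $\sC\le n\log2$, since there are $2^n$ outputs.

\section{Methodology}
We first analyze the independent quantizer exactly, and then introduce the coupled one. All proofs are in the appendices.

\subsection{Exact Privacy of Independent Quantization}
\begin{theorem}\label{thm:exact}
Let $K\sim\mathrm{Binomial}(N,\frac{1+\theta}2)$. For all $n,d\ge1$ and $A>c$,
\begin{equation}\label{eq:exact}
\mu(\Ms)=\Phi^{-1}\big(\Pr[K>N/2]\big)+\Phi^{-1}\big(\Pr[K\ge N/2]\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
4N\log\Big(1+\frac{\mu_0^2}{4N}\Big)\le\mu(\Ms)^2\le4(N+1)\log\Big(1+\frac{\mu_0^2}{4N}\Big).
\end{equation}
\end{theorem}

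\begin{remark}
The logarithm in \eqref{eq:sandwich} equals $-\log(1-\theta^2)$. For fixed $A$ and $c$, the ratio $\mu(\Ms)/\mu_0$ therefore tends to a limit below $1$, even though $\gamma\to0$. Since randomized response is the worst case for composition \citep{kov}, formula \eqref{eq:exact} with $\theta=\tanh(\epsilon/2)$ is also the optimal GDP parameter for the composition of $N$ arbitrary $\epsilon$-DP mechanisms.
\end{remark}

\subsection{Privacy Protection Mechanism}
No further analysis of $\Ms$ can improve \eqref{eq:exact}, so we change the joint distribution. The first tool is a coupling that keeps all marginals and makes a log-likelihood ratio almost constant.

\begin{definition}[Balanced coupling]\label{def:bal}
Let $p_1,\dots,p_d$ and $Q'$ be positive distributions on $\mathcal Q_n$. Put $p=p_1\otimes\dots\otimes p_d$ and
\[
\ell_j(y)=\log\frac{p_j(y)}{Q'(y)}-D(p_j\|Q'),\qquad S(\bm y)=\sum_{j=1}^d\ell_j(y_j).
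\]
Let $\E_j$ average the $j$th coordinate under $p_j$, with the others held fixed. Define
\[
\psi=|S|+\sum_{j=1}^d\big(\E_j|S|-|S|\big),\qquad
\Bal_{Q'}(p_1,\dots,p_d)(\bm y)=\frac{\psi(\bm y)\,p(\bm y)}{\E_p|S|}.
\]
If $S\equiv0$, set $\Bal_{Q'}(p_1,\dots,p_d)=p$.
\end{definition}

Lemma~\ref{lem:bal} shows that this is a probability distribution with marginals $p_1,\dots,p_d$. The quantizer applies it at a random signal level shared by all coordinates.

\begin{definition}[Coupled stochastic $n$-bit quantization]\label{def:cpl}
Let $m=\sqrt{2d\sC}$ and $\kappa=4/(w\sC)$. Let $J_v=D_v+D(Q\|W_v)$ and $a_v=D_v/J_v\in[0,1]$, with $a_v=0$ if $J_v=0$. On input $\bm v$, the mechanism $\Mc$ privately draws $X=Z-\Lambda/m$, where $\Lambda$ is standard exponential and independent of $Z$. Define $x_0$ by $\Pr[X\le x_0]=1/d$, and put
\[
\bar X=\min\{X,\log d\},\qquad \xi=\bar X-\kappa\bar X^2/m-\nu,
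\]
where the constant $\nu$ is chosen so that $\E[\xi\mid X>x_0]=0$. If $X\le x_0$, the output is drawn from $\Qd$. Otherwise it is drawn from $\Bal_Q(p_1,\dots,p_d)$, where
\[
p_j=W_{v_j}+s_j(W_{v_j}-Q),\qquad s_j=\frac1{d-1}+\frac{2a_{v_j}\xi}{m}.
\]
\end{definition}

Intuitively, the parameter of $\Ms$ is set by the majority test, whose two errors are both exponentially small. The rare output that ignores the input rules out every such test. The balanced coupling then holds the log-likelihood ratio against $\Qd$ below roughly $m^2/2+mX$, which imitates a Gaussian shift of size $m$.

\begin{theorem}\label{thm:main}
Fix $n\ge1$ and $A>c$. For all sufficiently large $d$, the following hold.
\begin{enumerate}
\item[(i)] $\Mc$ is well defined and marginal-preserving. In particular, it sends $n$ bits per coordinate, is unbiased, and has variance $(dA^2-\|\bm v\|_2^2)/(2^n-1)$. It can be sampled in $O(d^{3/2})$ expected real-arithmetic operations, and
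\[
\mu(\Mc)^2\le2d\sC+2\log d+O(1).
\]
\item[(ii)] Every marginal-preserving mechanism $\M$ satisfies
\[
\mu(\M)^2\ge2d\sC+2\log d-O(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Comparing power series gives $2\sC\le2u\Psi(\theta)<-u\log(1-\theta^2)$. Together with \eqref{eq:sandwich}, this yields
\[
\lim_{d\to\infty}\frac{\mu_0}{\mu(\Mc)}>\lim_{d\to\infty}\frac{\mu(\Ms)}{\mu(\Mc)}=\sqrt{\frac{-2u\log(1-\theta^2)}{\sC}}>2 .
\]
Since $\sC\le n\log2$, these limits tend to infinity as $A\downarrow c$ or as $n\to\infty$. No randomness is shared with the server, and the decoder is unchanged.
\end{remark}

The threshold on $d$ in Theorem~\ref{thm:main} may be large. The following simpler variant has an explicit guarantee in every dimension.

\begin{proposition}\label{prop:finite}
Let $\eta\in(0,1)$ and let $Q'$ be a distribution on $\mathcal Q_n$. Suppose that $Q'$ and all $p_v=(W_v-\eta Q')/(1-\eta)$ have entries at least $\omega>0$. The mechanism with output law $\eta\,Q'^{\otimes d}+(1-\eta)\Bal_{Q'}(p_{v_1},\dots,p_{v_d})$ is marginal-preserving, and it is $\mu$-GDP for
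\[
\mu=\sqrt{2d\max_vD(p_v\|Q')+2\log\frac{6\sqrt d}{\eta\,\omega^3}}+\Phi^{-1}\Big(1-\frac\eta2\Big).
\]
\end{proposition}

\subsection{Optimality under a Variance Constraint}
We now allow the marginals to change and require only \eqref{eq:util}. Define
\begin{equation}\label{eq:R}
\sR=\sup_{\pi'}\ \min\Big\{I(V;Y):\ V\sim\pi',\ Y\in\mathcal Q_n,\ \E[Y\mid V]=V,\ \E(Y-V)^2\le\frac{A^2-\E V^2}{u}\Big\},
\end{equation}
where $\pi'$ ranges over finitely supported laws on $[-c,c]$. Let $\rho=\theta\sqrt{u/(1+(u-1)\theta^2)}$.

\begin{theorem}\label{thm:var}
We have $\Psi(\rho)\le\sR\le\sC$, and the following hold for $d\ge2$.
\begin{enumerate}
\item[(i)] Over all mechanisms with outputs in $\mathcal Q_n^d$ that satisfy \eqref{eq:util},
\[
\sqrt{2d\sR}\le\inf_\M\mu(\M)\le\sqrt{2d\sR}+O(\sqrt{\log d}).
\]
\item[(ii)] Every mechanism with outputs in $\mathbb R^d$ that satisfies \eqref{eq:util} has $\mu(\M)\ge\sqrt{2d\Psi(\rho)}$.
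\end{enumerate}
\end{theorem}

\begin{remark}
For $n=1$ we have $\rho=\theta$, so $\Psi(\theta)=\sR=\sC$. At its variance, the one-bit mechanism $\Mc$ is therefore within $O(d^{-1/2}\log d)$ of the smallest $\mu$ of any unbiased mechanism, whatever the communication cost. For $n\ge2$, we do not determine the optimum over arbitrary output alphabets.
\end{remark}

\section{Numerical Comparison}
Table~\ref{tab} evaluates the formulas for $n=1$ and $d=128$, the latent dimension that \citet{gu} use for Llama3-8B. In each column, $A$ is chosen to give the stated $\mu_0$, so all rows refer to the same variance. The first row composes the exact one-bit parameters, which gives $2\sqrt N\Phi^{-1}(\frac{1+\theta}2)$. Proposition~\ref{prop:finite} is applied with uniform $Q'$ and $\eta=0.01$. In this case $\max_vD(p_v\|Q')=\Psi(\theta/0.99)$ and $\omega=(1-\theta/0.99)/2$.

\begin{table}[ht]
\centering
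\caption{GDP parameters at equal variance for $n=1$ and $d=128$. Bounds are rounded outward.}\label{tab}
\small
\begin{tabular}{lcccc}
\toprule
Approximate parameter $\mu_0$ in \eqref{eq:source} & 20 & 40 & 52 & 60\\
\midrule
$\Ms$, by GDP composition & $\le21.7$ & $\le34.3$ & $\le39.3$ & $\le41.9$\\
$\Ms$, by Theorem~\ref{thm:exact} & 17.1--17.3 & 26.9--27.1 & 30.6--30.8 & 32.6--32.8\\
Coupled, by Proposition~\ref{prop:finite} & $\le12.2$ & $\le15.0$ & $\le15.8$ & $\le16.2$\\
Any unbiased mechanism, by Theorem~\ref{thm:var} & $\ge7.8$ & $\ge10.7$ & $\ge11.5$ & $\ge11.8$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We found the exact GDP parameter of independent stochastic $n$-bit quantization. We then showed that coupling the coordinates lowers it to $\sqrt{2d\sC+2\log d+O(1)}$ at no cost in bias, variance or communication, and that no coupling does better.

\section*{Impact Statement}
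This work is theoretical. It improves the GDP parameter, and it does not claim that one trade-off curve dominates the other at every point. Coupling changes the covariances between coordinates, and its effect on generation quality and on empirical attacks has not been measured. The parameters in Table~\ref{tab} remain weak guarantees in absolute terms.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}
The following lemma shows that the majority test is extremal.

\begin{lemma}\label{lem:mono}
Let $M>0$ and $\Omega(y)=M\log\cosh y$. For $|h|<M$, let $F_h$ be the distribution function of the density proportional to $e^{hy-\Omega(y)}$ on $\mathbb R$. For each $x>0$, the function
\[
\Delta(h)=\Phi^{-1}(F_h(x))-\Phi^{-1}(F_h(-x))
\]
is even and is nonincreasing on $[0,M)$. Moreover, $\Delta(0)^2\le8\Omega(x)$.
\end{lemma}

\begin{proof}
Evenness follows from $F_{-h}(y)=1-F_h(-y)$. Fix $h\in(0,M)$ and let $Y\sim F_h$ have mean $\bar m$. Let $\alpha_-,\alpha_0,\alpha_+$ be the probabilities of $Y<-x$, $|Y|\le x$ and $Y>x$. Let $m_-<m_0<m_+$ be the corresponding conditional means. Note that $\alpha_+>\alpha_-$.

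First, we compute the derivative. We have $\Delta=-\Phi^{-1}(\alpha_+)-\Phi^{-1}(\alpha_-)$ and $\partial_h\alpha_\pm=\alpha_\pm(m_\pm-\bar m)$. With $\lambda=\phi\circ\Phi^{-1}$ and $\tau=(m_0-m_-)/(m_+-m_-)$, this gives
\begin{equation}\label{eq:der}
\Delta'(h)=\frac{\alpha_-(\bar m-m_-)}{\lambda(\alpha_-)}-\frac{\alpha_+(m_+-\bar m)}{\lambda(\alpha_+)}=(m_+-m_-)\,\Gamma(\tau),
\end{equation}
where
\[
\Gamma(\tau)=\frac{\alpha_-(\alpha_++\alpha_0\tau)}{\lambda(\alpha_-)}-\frac{\alpha_+(\alpha_-+\alpha_0(1-\tau))}{\lambda(\alpha_+)}
\]
is increasing in $\tau$.

Next, we compare with a Gaussian. Put
\[
s=\frac{\Phi^{-1}(\alpha_+)-\Phi^{-1}(\alpha_-)}{2h}>0,\qquad \tilde x=\frac{s\Delta(h)}2,\qquad \tilde Y\sim\mathcal N(hs^2,s^2).
\]
The points $\pm\tilde x$ split the law of $\tilde Y$ into the same masses $\alpha_-,\alpha_0,\alpha_+$. Define $\tilde m_-,\tilde m_0,\tilde m_+,\tilde\tau$ accordingly. For $\tilde Y$, both fractions in the middle of \eqref{eq:der} equal $s$, so $\Gamma(\tilde\tau)=0$. It thus suffices to prove $\tau\le\tilde\tau$. Since $\tau/(1-\tau)=(m_0-m_-)/(m_+-m_0)$, this will follow from
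\begin{equation}\label{eq:three}
m_0\le\tilde m_0,\qquad m_+\ge\tilde m_+,\qquad m_-\ge\tilde m_-.
\end{equation}

Both densities are $e^{hy}$ times an even function. For both variables, the conditional mean of the sign given the absolute value $r$ is therefore $\tanh(hr)$. Let $t$ and $\tilde t$ be the continuous increasing quantile functions of $\tanh(h|Y|)$ and $\tanh(h|\tilde Y|)$. With $\varphi_\pm(t)=(t\pm1)\artanh t$, we have
\begin{equation}\label{eq:quant}
\alpha_+-\alpha_-=\int_{\alpha_0}^1t,\qquad
h\alpha_0m_0=\int_0^{\alpha_0}t\artanh t,\qquad
2h\alpha_\pm m_\pm=\int_{\alpha_0}^1\varphi_\pm(t).
\end{equation}
The same identities hold for $\tilde t$ and the $\tilde m$'s. By the first one, $t(z_0)=\tilde t(z_0)$ for some $z_0\in(\alpha_0,1)$. Hence $\Pr[|Y|\le r]-\Pr[|\tilde Y|\le r]$ vanishes at the corresponding point $r_0\in(0,\infty)$.

The ratio of the densities of $|Y|$ and $|\tilde Y|$ has logarithmic derivative $r(s^{-2}-M\tanh(r)/r)$. Since $\tanh(r)/r$ is strictly decreasing, the ratio strictly decreases and then strictly increases. So the difference of the distribution functions strictly increases, then strictly decreases, then strictly increases, where some phases may be empty. The difference vanishes at $0$ and at $\infty$, so it is positive in the first phase and negative in the last. Thus $r_0$ lies in the middle phase, and the difference is nonnegative before $r_0$ and nonpositive after it. Equivalently,
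\[
t\le\tilde t\ \text{ on }(0,z_0],\qquad t\ge\tilde t\ \text{ on }[z_0,1).
\]
As $z_0>\alpha_0$, the second identity in \eqref{eq:quant} gives $m_0\le\tilde m_0$. Also $\varphi_\pm''(t)=2(1\pm t)/(1-t^2)^2>0$, so pointwise
\[
\varphi_\pm(t)-\varphi_\pm(\tilde t)\ge\varphi_\pm'(\tilde t)(t-\tilde t)\ge\varphi_\pm'(\tilde t(z_0))(t-\tilde t).
\]
The right side integrates to zero over $(\alpha_0,1)$. This proves \eqref{eq:three}, and so $\Delta'(h)\le0$.

Finally, let $Y\sim F_0$ and $z(y)=\sqrt{2\Omega(y)}$ for $y>0$. The density of $z(|Y|)$ is proportional to $e^{-z^2/2}\,dy/dz$. The function $(dy/dz)^2=2\Omega/(\Omega')^2$ is nondecreasing, because
\[
(\Omega')^2-2\Omega\Omega''=\frac{M^2}{\cosh^2y}\big(\sinh^2y-\log(1+\sinh^2y)\big)\ge0 .
\]
Hence $z(|Y|)$ stochastically dominates $|Z|$. This gives $F_0(x)\le\Phi(z(x))$, and so $\Delta(0)\le2z(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
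A sample from $W_v$ is $A$ times the average of $u$ independent signs with mean $v/A$. Given $v,v'\in[-c,c]$, map a sign $\sigma$ to a random sign with mean $\frac{v+v'}{2A}+\frac{v-v'}{2c}\sigma\in[-1,1]$. This turns signs with means $\theta$ and $-\theta$ into signs with means $v/A$ and $v'/A$. Hence every pair $(P_{\bm v},P_{\bm v'})$ is a post-processing of $N$ signs with mean $\theta$ versus $N$ signs with mean $-\theta$.

For the latter pair, the number of positive signs is sufficient. On the inputs $\pm(c,\dots,c)$, this number is a function of the output. The worst case is therefore the pair $K_\pm\sim\mathrm{Binomial}(N,\frac{1\pm\theta}2)$. By the Neyman--Pearson lemma, its optimal power function is the polygon with vertices $(\Pr[K_-\ge k],\Pr[K_+\ge k])$. The concave function $g_\mu$ dominates the polygon if and only if it dominates the vertices. Thus
\[
\mu(\Ms)=\max_{1\le k\le N}\Big\{\Phi^{-1}(\Pr[K_+\ge k])-\Phi^{-1}(\Pr[K_-\ge k])\Big\}.
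\]
Now use $\Pr[\mathrm{Binomial}(N,p)\ge k]=\Pr[\mathrm{Beta}(k,N+1-k)\le p]$, and write the beta variable as $(1+\tanh y)/2$. The density of $y$ is proportional to $e^{hy}\cosh^{-M}y$, with $M=N+1$ and $h=2k-N-1$. With $x=\artanh\theta$ we get $\Pr[K_\pm\ge k]=F_h(\pm x)$, so the $k$th term is $\Delta(2k-N-1)$. By Lemma~\ref{lem:mono}, the maximum is attained at $k=\lfloor N/2\rfloor+1$. Since $K_-$ has the law of $N-K_+$, this is \eqref{eq:exact}.

The upper bound in \eqref{eq:sandwich} follows from $\Delta(0)^2\le8\Omega(x)=-4(N+1)\log(1-\theta^2)$. The lower bound follows from the second inequality in \eqref{eq:div}, whose left side equals $(1-\theta^2)^{N/2}$ on the inputs $\pm(c,\dots,c)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Two Lemmas}
\begin{lemma}\label{lem:bal}
Suppose that $p_1,\dots,p_d$ and $Q'$ have entries at least $\omega>0$. Then $B=\Bal_{Q'}(p_1,\dots,p_d)$ is a probability distribution with marginals $p_1,\dots,p_d$, and pointwise
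\[
B\le\frac{6\sqrt d}{\omega^3}\exp\Big(\sum_jD(p_j\|Q')\Big)\,Q'^{\otimes d}.
\]
It can be sampled by rejection with at most $6\sqrt d/\omega$ expected trials, each of cost $O(2^nd)$.
\end{lemma}

\begin{proof}
The case $S\equiv0$ is immediate, so assume $\E_p|S|>0$. Fix a coordinate $i$. For $j\ne i$, the term $\E_j|S|-|S|$ has conditional mean zero given $y_i$. The remaining terms of $\psi$ sum to $\E_i|S|$, which is independent of $y_i$. Hence $\E_p[\psi\mid y_i]=\E_p|S|$. So $B$ has total mass one and $i$th marginal $p_i$.

Fix $\bm y$ and choose $\sigma\in\{\pm1\}$ with $\sigma S=|S|$. Let $\delta_j=\ell_j(Y_j')-\ell_j(y_j)$ with $Y_j'\sim p_j$. Then $\sum_j\E\delta_j=-S$ and $|S+\delta_j|=|S|+\sigma\delta_j+2(|S|+\sigma\delta_j)_-$. Therefore
\[
\psi=2\sum_j\E(|S|+\sigma\delta_j)_-\ge0 .
\]
Let $b_j=\max\ell_j-\min\ell_j\le2\log(1/\omega)$ and $b=\sum_jb_j$. The $j$th expectation is at most $(b_j-|S|)_+$. It follows that $\psi\le2b$ and $e^S\psi\le2\sum_jb_je^{b_j}\le2b/\omega^2$.

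Since $\ell_j$ is centered, $\E|\ell_j|=2\E(\ell_j)_+=2\E(\ell_j)_-\ge\omega b_j$. For independent uniform signs $\varepsilon_j$, Khinchin's inequality states that $\E|\sum_j\varepsilon_jt_j|\ge\|\bm t\|_2/\sqrt2$ \citep{szarek}. Symmetrization, this inequality and Cauchy--Schwarz give
\[
\E_p|S|\ge\frac12\E\Big|\sum_j\varepsilon_j\ell_j\Big|\ge\frac1{2\sqrt{2d}}\sum_j\E|\ell_j|\ge\frac{\omega b}{3\sqrt d}.
\]
The density bound follows, because $p=\exp(S+\sum_jD(p_j\|Q'))\,Q'^{\otimes d}$. To sample, draw $\bm y\sim p$ and accept it with probability $\psi(\bm y)/(2b)$. The acceptance rate is $\E_p|S|/(2b)\ge\omega/(6\sqrt d)$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\Lambda$ be standard exponential and independent of $Z$. For $\mu>0$ and $\alpha\in[0,1]$,
\[
g_\mu(\alpha)=\E\min\Big\{1,\frac{\alpha}{\bar\Phi(\mu+Z-\Lambda/\mu)}\Big\}.
\]
\end{lemma}

\begin{proof}
The density of $\mu+Z-\Lambda/\mu$ at $x$ is $\int_x^\infty\phi(t-\mu)\mu e^{-\mu(t-x)}dt=\mu e^{\mu x-\mu^2/2}\bar\Phi(x)$. Write $\alpha=\bar\Phi(a)$. By Fubini's theorem, the expectation equals
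\[
\int_{\mathbb R}\mu e^{\mu x-\mu^2/2}\,\bar\Phi(\max\{x,a\})\,dx=\int_a^\infty\phi(t)e^{\mu t-\mu^2/2}dt=\bar\Phi(a-\mu)=g_\mu(\alpha).\qedhere
\]
\end{proof}

\subsection{Proof of Part (i)}
\begin{proof}
Throughout, $d$ is large, and $m$ is of order $\sqrt d$.

\emph{Step 1: the mechanism is well defined and preserves marginals.} For $m\ge4$ we have $\E e^{-2X}=e^2/(1-2/m)\le15$, so
\begin{equation}\label{eq:tail}
\Pr[X\le-t]\le15e^{-2t}.
\end{equation}
Hence $-\log d<x_0<0$, and $|\bar X|\le\log d$ on $\{X>x_0\}$. Moreover,
\[
\E[\bar X;X>x_0]=\E X-\E[X;X\le x_0]-\E(X-\log d)_+=O(1/m).
\]
Indeed, $\E X=-1/m$, the second term is $O(d^{-1/2})$ by Cauchy--Schwarz, and the third is at most $\E e^X/d=O(1/d)$. Since $\E\bar X^2=O(1)$, we obtain $\nu=O(1/m)$. Thus, uniformly on $\{X>x_0\}$,
\begin{equation}\label{eq:xi}
\xi=\bar X+O(\log^2d/\sqrt d),\qquad m\xi+\kappa\xi^2=m\bar X-m\nu+\kappa(\xi^2-\bar X^2)=m\bar X+O(1).
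\end{equation}
In particular $s_j=O(\log d/\sqrt d)$, so each $p_j$ is a distribution with entries at least $w/2$. By Lemma~\ref{lem:bal} and the choice of $\nu$, the $j$th output coordinate has law
\[
\frac1dQ+\frac{d-1}d\Big(W_{v_j}+\frac{W_{v_j}-Q}{d-1}\Big)=W_{v_j}.
\]
The same lemma gives the sampling cost, since $Q$, $\sC$, $x_0$ and $\nu$ do not depend on the input and can be precomputed.

\emph{Step 2: a density bound given $X$.} Let $X>x_0$ and write $v=v_j$. Bounding the divergence by the $\chi^2$-divergence gives $D(p_j\|W_v)\le s_j^2\chi^2(Q\|W_v)\le s_j^2/w$. Also $J_v\le2\log(1/w)$ and $a_vJ_v=D_v$. Therefore
\[
D(p_j\|Q)=D(p_j\|W_v)+D_v+s_jJ_v\le D_v\Big(1+\frac{2\xi}m\Big)+\frac{8\xi^2}{wm^2}+O(1/d).
\]
As $1+2\xi/m>0$, we may replace $D_v$ by $\sC$ using \eqref{eq:kkt}. Summing over $j$ and applying \eqref{eq:xi} gives
\[
\sum_jD(p_j\|Q)\le\frac{m^2}2+m\xi+\kappa\xi^2+O(1)=\frac{m^2}2+m\bar X+O(1).
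\]
Let $B_{\bm v,X}$ be the conditional output law. By Lemma~\ref{lem:bal}, there is a constant $\kappa_1$ such that $B_{\bm v,X}\le\kappa_1\sqrt d\,e^{m^2/2+m\bar X}\Qd$.

Choose a constant $\kappa_2\ge0$ with $e^{\kappa_2}\ge2\kappa_1\sqrt{2/\sC}$, and define $\mu>0$ by
\[
\mu^2=m^2+2\log d+2\kappa_2 .
\]
Then $(\mu-m)\log d\to0$ and $\mu+\bar X\ge m/2$. We use $\bar\Phi(\mu+X)\le\bar\Phi(\mu+\bar X)$, and $\bar\Phi(t)\le e^{-t^2/2}/t$ for $t>0$. These give
\begin{equation}\label{eq:dens}
\bar\Phi(\mu+X)\,\frac{B_{\bm v,X}}{\Qd}\le\frac{2\kappa_1\sqrt d}{m}\,e^{(m^2-\mu^2)/2-(\mu-m)\bar X}\le\frac{e^{(\mu-m)\log d}}{2d}\le\frac1d .
\end{equation}

\emph{Step 3: privacy.} Fix $\bm v,\bm v'$ and an event $E$. By the symmetry noted after \eqref{eq:gdp}, we may assume $q=\Qd(E)\le1/2$. Put $\alpha=q/d$ and $\beta(X)=\min\{1,\alpha/\bar\Phi(\mu+X)\}$. Then $P_{\bm v'}(E)\ge\alpha$, and \eqref{eq:dens} gives
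\[
P_{\bm v}(E)\le\alpha+\E[\beta(X);X>x_0].
\]
By \eqref{eq:tail}, the event $-m/2\le X\le x_0$ has probability at least $1/(2d)$. On this event, $\bar\Phi(\mu+X)\le\bar\Phi(m/2)\le1/(2d)$, so $\beta(X)\ge2q$. Hence $\alpha\le\E[\beta(X);X\le x_0]$, and so $P_{\bm v}(E)\le\E\beta(X)$. The function $\beta$ is nondecreasing, and $X\le Z-\Lambda/\mu$ because $\mu\ge m$. Lemma~\ref{lem:mix} now yields
\[
P_{\bm v}(E)\le\E\beta(Z-\Lambda/\mu)=g_\mu(\alpha)\le g_\mu(P_{\bm v'}(E)).\qedhere
\]
\end{proof}

\subsection{Proof of Part (ii)}
\begin{proof}
Let $\M$ be marginal-preserving and $\mu$-GDP. We may assume $\mu^2\le3d\sC$, since otherwise the claim holds for large $d$. Draw $\bm V,\bm V'$ independently from $\pi^{\otimes d}$, and let $\bm Y\sim P_{\bm V}$. Define
\[
\imath(\bm v,\bm y)=\sum_j\log\frac{W_{v_j}(y_j)}{Q(y_j)},\qquad L=\imath(\bm V,\bm Y),\qquad L'=\imath(\bm V',\bm Y).
\]
Then $|L|\le d\log(1/w)$. Preservation of the marginals gives $\E L=d\sC$.

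\emph{Step 1: the tail of $L'$.} We claim that there is a constant $\kappa_3$ such that, for all $\bm y$ and all real $t$,
\begin{equation}\label{eq:ppv}
\Pr[\imath(\bm V',\bm y)>t]\le e^{-t}\min\{1,\kappa_3/\sqrt d\}.
\end{equation}
Since $\E e^{\imath(\bm V',\bm y)}=1$, the bound $e^{-t}$ is Markov's inequality. Let $\tilde P$ be the law of $\bm V'$ tilted by $e^{\imath(\cdot,\bm y)}$. Under $\tilde P$, the summands of $\imath$ are independent and bounded, and each has one of at most $2^n$ laws.

None of these laws is degenerate. Indeed, the support of $\pi$ contains a pair $\pm v\ne0$. At the $k$th level, $W_v/W_{-v}=(\frac{A+v}{A-v})^{2k-u}$, which differs from $1$ because $u$ is odd. The Berry--Esseen theorem therefore gives $\tilde P(t<\imath\le t+1)=O(d^{-1/2})$, uniformly in $t$ and $\bm y$. The left side of \eqref{eq:ppv} is at most $\sum_{i\ge0}e^{-t-i}\tilde P(t+i<\imath\le t+i+1)$, which proves the claim.

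\emph{Step 2: the privacy constraint.} Let $t_0=d\sC/2$ and $\eta=\Pr[L\le t_0]$. Apply \eqref{eq:gdp} to the event $\{\bm y:\imath(\bm v,\bm y)>t,\ \imath(\bm v',\bm y)\le t_0\}$, and average over $(\bm v,\bm v')=(\bm V,\bm V')$. Jensen's inequality and the exchangeability of $\bm V,\bm V'$ give
\begin{equation}\label{eq:swap}
\Pr[L>t,\,L'\le t_0]\le g_\mu\big(\Pr[L'>t,\,L\le t_0]\big)\le g_\mu\big(\min\{1,\eta\kappa_3e^{-t}/\sqrt d\}\big).
\end{equation}
The last step uses \eqref{eq:ppv} and the independence of $\bm V'$ from $(\bm V,\bm Y)$. For the same reason, $\Pr[L'>t_0]\le e^{-t_0}<1$. Taking $t<-d\log(1/w)$ in \eqref{eq:swap} shows that $\eta>0$. Define
\[
H=-\log\bar\Phi,\qquad T=H(\mu+Z)+\log(\eta\kappa_3/\sqrt d).
\]
The right side of \eqref{eq:swap} equals $\Pr[T>t]$. Hence $\Pr[L>t]\le\Pr[T>t]+e^{-t_0}$ for all $t$. Put $\eta'=\Pr[T\le3t_0/2]$. For $t\in[t_0,3t_0/2]$ we also have $\Pr[L>t]\le1-\eta\le\Pr[T>t]-(\eta-\eta')$. Integrating these bounds over $0\le t\le d\log(1/w)$ gives
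\begin{equation}\label{eq:int}
d\sC\le\E T_+-\frac{t_0}2(\eta-\eta')_++o(1).
\end{equation}

\emph{Step 3: moments of $T$.} The normal hazard rate $H'=\phi/\bar\Phi$ satisfies $0<H'(x)\le1+|x|$, and $H(x)=x^2/2+\log(\sqrt{2\pi}H'(x))$. The Gaussian Poincar\'e inequality gives $\Var T\le\E H'(\mu+Z)^2=O(d)$. Jensen's inequality gives
\[
\E T\le\frac{\mu^2}2+\log(2+\mu)+\log\frac\eta{\sqrt d}+O(1)\le\frac{\mu^2}2+\log\eta+O(1).
\]
Since $\E T_+\le(\E T)_++\sqrt{\Var T}$, inequality \eqref{eq:int} implies $\E T\ge d\sC-O(\sqrt d)$. Chebyshev's inequality then gives $\eta'=O(1/d)$. The elementary bound $t_-\le(t-a)^2/(4a)$ for $a>0$ gives $\E T_-\le\Var T/(4\E T)=O(1)$. Substituting these estimates into \eqref{eq:int}, we obtain
\[
\frac{\mu^2}2\ge d\sC+\frac{\eta d\sC}4-\log\eta-O(1)\ge d\sC+\log d-O(1).
\]
The last step uses $a\eta-\log\eta\ge1+\log a$ with $a=d\sC/4$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:finite} and Theorem~\ref{thm:var}}
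\begin{lemma}\label{lem:two}
Let $\bar Q$ be a distribution on $\mathcal Q_n^d$, let $\eta\in(0,1)$, and let $e^\epsilon\ge2$. Suppose that $P_{\bm v}=\eta\bar Q+(1-\eta)B_{\bm v}$, where each $B_{\bm v}$ is a distribution with $B_{\bm v}\le e^\epsilon\bar Q$. Then the mechanism is $\mu$-GDP for $\mu=\sqrt{2\epsilon+2\log(1/\eta)}+\Phi^{-1}(1-\eta/2)$.
\end{lemma}

\begin{proof}
As before, it suffices to consider events with $q=\bar Q(E)\le1/2$. Let $r=\min\{1,e^\epsilon q\}$, so that $q\le r/2$. Then
\[
P_{\bm v}(E)\le\eta q+(1-\eta)r\le(1-\eta/2)r,\qquad P_{\bm v'}(E)\ge\eta q\ge r\eta e^{-\epsilon}.
\]
Since $\Phi^{-1}(t)\ge-\sqrt{2\log(1/t)}$, we have $g_\mu(\eta e^{-\epsilon})\ge1-\eta/2$. By concavity, $g_\mu(r\eta e^{-\epsilon})\ge(1-\eta/2)r$, which proves \eqref{eq:gdp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
By Lemma~\ref{lem:bal}, the $j$th marginal is $\eta Q'+(1-\eta)p_{v_j}=W_{v_j}$. The same lemma shows that Lemma~\ref{lem:two} applies with $\bar Q=Q'^{\otimes d}$ and $\epsilon=d\max_vD(p_v\|Q')+\log(6\sqrt d/\omega^3)$.
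\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The channel $W$ is feasible in \eqref{eq:R}, so $\sR\le\sC$.

First, we prove the lower bounds. Let $\M$ be $\mu$-GDP and satisfy \eqref{eq:util}. Draw $\bm V\sim\pi'^{\otimes d}$, $\bm Y\sim P_{\bm V}$, and an independent uniform index $J$. Then
\[
\frac{\mu^2}2\ge I(\bm V;\bm Y)\ge\sum_jI(V_j;Y_j)\ge d\,I(V_J;Y_J).
\]
The first step uses \eqref{eq:div} and convexity of the divergence. The second uses independence of the $V_j$, and the third uses independence of $V_J$ and $J$. By \eqref{eq:util}, the pair $(V_J,Y_J)$ satisfies both moment constraints in \eqref{eq:R}. For outputs in $\mathcal Q_n^d$, taking the supremum over $\pi'$ gives $\mu^2\ge2d\sR$.

Now let $V$ be uniform on $\{\pm c\}$, and let $Y$ be any real variable satisfying these two constraints. Then $\E[VY]=c^2$ and $\E Y^2\le c^2+(A^2-c^2)/u=c^2/\rho^2$. Put $\zeta=\E[V\mid Y]/c$. Since $\E[\zeta Y]=c$, Cauchy--Schwarz gives $\E\zeta^2\ge\rho^2$. The power series shows that $\Psi(t)$ is a convex increasing function of $t^2$. Therefore $I(V;Y)=\E\Psi(\zeta)\ge\Psi(\rho)$. This proves (ii) and $\sR\ge\Psi(\rho)$.

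Next, we prove the upper bound in (i). Let $\bar Q$ choose a type (an empirical distribution of a word in $\mathcal Q_n^d$) uniformly, and then a uniform word of that type. By symmetry, its marginals equal the uniform distribution $U$ on $\mathcal Q_n$. There are at most $(d+1)^u$ types, and every i.i.d.\ law is constant on each type class. Hence $Q'^{\otimes d}\le(d+1)^u\bar Q$ for every $Q'$.

Given $\bm v$, take a minimizing channel in \eqref{eq:R} for the empirical distribution of $v_1,\dots,v_d$. One exists by compactness. Let $p_j^\circ$ be its output law at $v_j$, and let $Q^\circ=\frac1d\sum_jp_j^\circ$. Any output with marginals $p_j^\circ$ satisfies \eqref{eq:util} at $\bm v$, and $\sum_jD(p_j^\circ\|Q^\circ)\le d\sR$. Put $\eta=w/(2d)$ and $\delta=(1/d-\eta)/(1-\eta)\in[\frac1{2d},\frac1d]$, and define
\[
r_j=\frac{W_{v_j}-(w/2)U}{1-w/2},\qquad p_j=(1-\delta)p_j^\circ+\delta r_j,\qquad Q'=(1-\delta)Q^\circ+\delta U .
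\]
These are distributions, and $p_j$ and $Q'$ have entries at least $w/(4d)$. Let
\[
P_{\bm v}=\eta\bar Q+(1-\eta)\Bal_{Q'}(p_1,\dots,p_d).
\]
Its $j$th marginal is $(1-\frac1d)p_j^\circ+\frac1dW_{v_j}$, so \eqref{eq:util} holds. Joint convexity of the divergence and $D(r_j\|U)\le n\log2$ give $\sum_jD(p_j\|Q')\le d\sR+n\log2$. By Lemma~\ref{lem:bal}, we have $\Bal_{Q'}(p_1,\dots,p_d)\le e^\epsilon\bar Q$ with $\epsilon=d\sR+O(\log d)$, uniformly in $\bm v$. Lemma~\ref{lem:two} now gives $\mu\le\sqrt{2d\sR}+O(\sqrt{\log d})$.
\end{proof}

\end{document}
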